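# A one-line proof of the generalization bound for the conditional average treatment effect of dosage

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit a theorem of Bellot, Dhir and Prando (2022): the average counterfactual error of a dose-response predictor is at most its factual error plus a measure of dependence between representation and treatment. We prove it at full strength by taking one expectation over an independent copy of the treatment. The proof uses no inverse map, density, derivative or Jacobian. Its underlying observation has appeared in work on network interference, and relative to that work it saves only bookkeeping. We also prove a converse. For the usual test families, the same line accounts for every case in which the bound holds irrespective of the design.

## 1 Introduction

This paper concerns guarantees for predicting how an individual would respond to a dosage they did not receive. In observational records the dosage is chosen in light of the individual's characteristics. A predictor can therefore fit the recorded pairs of patients and dosages well, and still do badly when dosages are reassigned at random.

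The main theorem of Bellot, Dhir and Prando [1, Theorem 1] bounds this loss of accuracy by an integral probability metric (IPM). The metric compares the joint law of a learned representation and the treatment with the product of their marginals. Following Shalit, Johansson and Sontag [2], their proof inverts a smooth representation, rewrites densities in the new coordinates, and cancels two Jacobian determinants. All three steps can be omitted. We make two contributions.

1. *A direct proof.* The hypothesis of the theorem says that the loss and a multiple of one test function are the same random variable, both under the recorded treatment and under an independently redrawn one. Subtracting and taking the expectation proves the bound (Theorem 1). The bound for a selected pair of treatments follows in the same way (Theorem 2).
2. *A converse.* For kernel and Lipschitz test families, the bound holds for all finitely supported designs exactly when this hypothesis holds up to terms that cancel in that expectation (Theorem 3). The proof of Theorem 1 does not use this result.

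The proof is strictly simpler than that of [1]. We do not obtain a substantively simpler idea than the one in the shortest related argument we know, [3, Appendix D.3]. Section 3.3 makes both comparisons.

## 2 Preliminaries

A unit has covariates $\mathbf X\in\mathcal X$, a treatment $T\in\mathcal T$, and a potential outcome $Y(t)\in\mathcal Y$ for each $t\in\mathcal T$. In [1] a treatment consists of a type and a real dosage. Here $\mathcal X$ and $\mathcal T$ may be any measurable spaces, and every function we integrate is assumed measurable. We write $p_Z$ for the law of a random variable $Z$, and call $p_{\mathbf X,T}$ the *design*.

For a family $G$ of real functions and probability laws $\mu,\nu$, let

$$
\mathrm{IPM}_G(\mu,\nu)=\sup_{g\in G}\Big|\int g\,d(\mu-\nu)\Big|\in[0,\infty].
$$

A function whose integral is undefined contributes $0$. Any other convention can only weaken the upper bounds below.

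Unconfoundedness, overlap and consistency are assumed in [1] to connect potential outcomes with data. The inequalities themselves do not need them.

### 2.1 Related work

Bounding a difference of risks by treating the loss as a test function is the central step of [2], for binary treatments. Johansson, Kallus, Shalit and Sontag [4, Lemma 1] take this step for general designs in covariate space, and then pass to an invertible representation by a change of variables. Murakami, Hattori and Kubota [5, Appendix B.2] integrate directly against laws in representation space, while retaining the inverse map. Tang et al. [6] take the step at each treatment level and average, which leads to different penalties. Johansson, Sontag and Ranganath [7] allow non-invertible representations at the price of an additional information-loss term.

The closest argument is Lemma 1 in Appendix D.3 of [3], on treatment effects in networks. It replaces invertibility by a sufficiency assumption, under which the loss depends on the covariates only through the representation. It then maps the observed and target laws through the encoder. The observation that such a factorization suffices is therefore not ours.

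Independent copies are a standard way to realize a product of marginals, and the permutation of treatments in the training procedure of [1] is their sample version. Our converse adapts the duality behind Müller's description of the maximal generator of an IPM [8] to the comparison of a joint law with the product of its own marginals.

## 3 Counterfactual dosage bounds without a change of coordinates

This section states the results and compares the argument with earlier ones. Proofs are in Appendix A.

### 3.1 Definitions and bounds on counterfactual error

Fix a measurable representation $\phi:\mathcal X\to\mathcal R$ with image $\mathcal R$, a predictor $h:\mathcal R\times\mathcal T\to\mathcal Y$, and a loss $L\ge0$. Put $\mathbf R=\phi(\mathbf X)$. The definitions below are those of [1], written with laws in place of densities.

**Definition 1** (Losses at one treatment). *Let*

$$
l(\mathbf x,t)=\mathbb E\big[L\big(Y(t),h(\phi(\mathbf x),t)\big)\,\big|\,\mathbf X=\mathbf x\big],
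$$

$$
\epsilon_F(t)=\int l(\cdot,t)\,dp_{\mathbf X|T=t},\qquad \epsilon_{CF}(t)=\int l(\cdot,t)\,dp_{\mathbf X}.
$$

**Definition 2** (Average losses). *Let*

$$
\epsilon_F=\int l\,dp_{\mathbf X,T},\qquad \epsilon_{CF}=\int l\,d(p_{\mathbf X}\otimes p_T).
$$

**Theorem 1** (Bound on the average counterfactual error). *Let $G$ be a family of real functions on $\mathcal R\times\mathcal T$, and let $B_\phi>0$. Suppose that some $g_0\in G$ satisfies*

$$
l(\mathbf x,t)=B_\phi\,g_0(\phi(\mathbf x),t)\qquad\text{for all }\mathbf x,t.\tag{1}
$$

*Then*

$$
\epsilon_{CF}\le\epsilon_F+B_\phi\,\mathrm{IPM}_G(p_{\mathbf R}\otimes p_T,\;p_{\mathbf R,T}).\tag{2}
$$

This contains the full statement of [1, Theorem 1]. There $\phi$ is also one-to-one and twice differentiable, and the hypothesis is written $l/B_\phi\in G$. Since $G$ consists of functions on $\mathcal R\times\mathcal T$, that hypothesis means that $(\phi(\mathbf x),t)\mapsto l(\mathbf x,t)/B_\phi$ belongs to $G$, which is (1). In the density notation of [1], the IPM in (2) reads

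$$
\sup_{g\in G}\Big|\int_{\mathcal T}\int_{\mathcal R}g(\mathbf r,t)\big(p_\phi(\mathbf r)p_\phi(t)-p_\phi(\mathbf r,t)\big)\,d\mathbf r\,dt\Big|.
$$

The second bound of [1] concerns the contrast between two chosen treatments.

**Definition 3** (Error for a pair of treatments). *For real outcomes, let $e_t(\mathbf x)=h(\phi(\mathbf x),t)-\mathbb E[Y(t)\mid\mathbf X=\mathbf x]$, and put*

$$
\epsilon_{(t_1,t_2)}=\mathbb E\big[(e_{t_1}(\mathbf X)-e_{t_2}(\mathbf X))^2\big],\qquad \sigma_{Y(t)}=\mathbb E\big[\mathrm{Var}(Y(t)\mid\mathbf X)\big].
$$

**Theorem 2** (Bound for a pair of treatments). *Let $L$ be the squared loss, $G$ a family of real functions on $\mathcal R$, and $B_\phi>0$. For $i=1,2$, suppose that $\sigma_{Y(t_i)}<\infty$ and that $l(\mathbf x,t_i)=B_\phi\,g_i(\phi(\mathbf x))$ for some $g_i\in G$ and all $\mathbf x$. Then*

$$
\frac{\epsilon_{(t_1,t_2)}}2\le\sum_{i=1}^2\Big(\epsilon_F(t_i)+B_\phi\,\mathrm{IPM}_G(p_{\mathbf R},\,p_{\mathbf R|T=t_i})-\sigma_{Y(t_i)}\Big).\tag{3}
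$$

The inequality printed as [1, Theorem 2] is (3) with $B_\phi$ absorbed into $G$.

### 3.2 A converse to the bound

Redrawing the treatment changes neither the law of the covariates nor that of the treatment. A term of the loss that depends on only one of them therefore cancels in $\epsilon_{CF}-\epsilon_F$. The next result shows that this is the only room for weakening (1). The function $l$ is held fixed while the design varies.

**Theorem 3** (Losses for which the bound holds in every design). *Let $l$ be real-valued and $B_\phi>0$. Let $G$ be a nonempty convex family of real functions on $\mathcal R\times\mathcal T$, compact under pointwise convergence, with $G=-G$. Then (2) holds for every finitely supported design if and only if there are $g_0\in G$ and real functions $a,b$ such that*

$$
l(\mathbf x,t)=a(\mathbf x)+b(t)+B_\phi\,g_0(\phi(\mathbf x),t)\qquad\text{for all }\mathbf x,t.\tag{4}
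$$

*Moreover, (4) implies (2) for any design such that the three summands are integrable under both $p_{\mathbf X,T}$ and $p_{\mathbf X}\otimes p_T$.*

Both test families used in [1] qualify. The unit ball of a reproducing kernel Hilbert space is weakly compact, and hence pointwise compact. The 1-Lipschitz functions can be normalized to vanish at a base point without changing the IPM, and they then form a closed subset of a product of compact intervals.

### 3.3 Contrast with earlier proofs

The proof in [1] introduces $\psi=\phi^{-1}$, substitutes $\mathbf x=\psi(\mathbf r)$, transforms the densities and the volume element, cancels the determinants, and takes a supremum. Of these steps we keep only the last.

The omitted steps also need more than the stated assumptions supply. A smooth one-to-one map need not have a differentiable inverse, as $x\mapsto x^3$ shows. If it raises the dimension, its Jacobian matrix is not square and $\mathbf R$ has no Lebesgue density in the ambient space. Discrete covariates have no Lebesgue density to begin with. Each case calls for an adjustment to the Jacobian calculation, while our proof covers all of them as written.

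The argument of [3] already avoids Jacobians. To obtain (2) from it, one takes $p_{\mathbf X}\otimes p_T$ as the target law, maps both laws through the encoder, and identifies the image of the target with $p_{\mathbf R}\otimes p_T$. With an independent copy, this bookkeeping reduces to the remark that a variable independent of $\mathbf X$ is independent of $\phi(\mathbf X)$. The mathematical content is the same. What remains is one use of the hypothesis and one use of the definition of a supremum.

## 4 Examples

**Equality in the bound.** Take one treatment type, and let $(X,T)$ have density $(2-xt)/8$ on $[-1,1]^2$. Both marginals are uniform, and $\mathbb E[XT]=-1/18$. Let $Y(t)=\sqrt{1+Xt}$ and $h=0$, with squared loss. Then

$$
l(x,t)=1+xt,\qquad \epsilon_{CF}=1,\qquad \epsilon_F=17/18.
$$

Take $\phi(x)=(x,x)$, $B_\phi=1$ and $G=\{(\mathbf r,t)\mapsto1+r_1t\}$. The IPM is $1/18$, so (2) is an equality. This representation is smooth and one-to-one, with a $2\times1$ Jacobian matrix.

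**Discarding an interaction.** In the same example, let $\phi$ be constant. The IPM is now zero for every $G$, while the errors still differ by $1/18$. Thus (2) can fail for a non-invertible representation if nothing is assumed about the loss.

**Discarding a noise level.** Let $Y(t)=m(\phi(\mathbf X),t)+\xi$, where $\xi$ has conditional mean zero and integrable conditional variance $v(\mathbf X)$ given $\mathbf X$. With squared loss,

$$
l(\mathbf x,t)=v(\mathbf x)+(m-h)^2(\phi(\mathbf x),t).
$$

Suppose that $(m-h)^2/B_\phi$ is a bounded member of $G$. Then (4) holds, and so does (2). If $v$ depends on covariates that $\phi$ discards, the loss does not factor through the representation, so (4) is strictly weaker than (1).

## 5 Conclusion

The dosage bound of [1] follows from one expectation over an independently redrawn treatment. Smoothness plays no role, and invertibility serves only to make the loss a function of the representation and the treatment. For kernel and Lipschitz penalties, the hypothesis used in that expectation is also necessary for a bound valid in every design, up to terms in the covariates alone or the treatment alone.

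## Appendix

### A Proofs

**Theorem 1** (restated). *If $l(\mathbf x,t)=B_\phi\,g_0(\phi(\mathbf x),t)$ with $g_0\in G$ and $B_\phi>0$, then $\epsilon_{CF}\le\epsilon_F+B_\phi\,\mathrm{IPM}_G(p_{\mathbf R}\otimes p_T,\,p_{\mathbf R,T})$.*

*Proof.* We may assume $\epsilon_F<\infty$. Draw $T'\sim p_T$ independently of $\mathbf X$, and hence of $\mathbf R=\phi(\mathbf X)$. Then

$$
\epsilon_{CF}-\epsilon_F=\mathbb E\big[l(\mathbf X,T')-l(\mathbf X,T)\big]=B_\phi\,\mathbb E\big[g_0(\mathbf R,T')-g_0(\mathbf R,T)\big]\le B_\phi\,\mathrm{IPM}_G(p_{\mathbf R}\otimes p_T,\,p_{\mathbf R,T}).\quad\square\tag{5}
$$

The three steps are Definition 2, the hypothesis, and the definition of the IPM. Since $l\ge0$ and $\epsilon_F<\infty$, the expectations are well defined in $(-\infty,\infty]$.

**Theorem 2** (restated). *For squared loss, if $\sigma_{Y(t_i)}<\infty$ and $l(\cdot,t_i)=B_\phi\,g_i\circ\phi$ with $g_i\in G$ for $i=1,2$, then (3) holds.*

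*Proof.* We may assume that both $\epsilon_F(t_i)$ are finite. Draw $\mathbf X_i\sim p_{\mathbf X|T=t_i}$. Then

$$
\epsilon_{CF}(t_i)-\epsilon_F(t_i)=B_\phi\,\mathbb E\big[g_i(\phi(\mathbf X))-g_i(\phi(\mathbf X_i))\big]\le B_\phi\,\mathrm{IPM}_G(p_{\mathbf R},\,p_{\mathbf R|T=t_i}).
$$

Expanding the square around the conditional mean gives $l(\mathbf x,t_i)=e_{t_i}(\mathbf x)^2+\mathrm{Var}(Y(t_i)\mid\mathbf X=\mathbf x)$. Since $(u-v)^2/2\le u^2+v^2$,

$$
\frac{\epsilon_{(t_1,t_2)}}2\le\sum_{i=1}^2\mathbb E\big[e_{t_i}(\mathbf X)^2\big]=\sum_{i=1}^2\big(\epsilon_{CF}(t_i)-\sigma_{Y(t_i)}\big).
$$

The two displays together give (3). $\square$

**Theorem 3** (restated). *For nonempty, convex, symmetric and pointwise compact $G$, the bound (2) holds for all finitely supported designs if and only if $l$ has the form (4). That form gives (2) whenever its summands are integrable under both laws.*

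*Proof.* Suppose that (4) holds with integrable summands, as is automatic for a finitely supported design. In (5) the terms $a(\mathbf X)$ cancel and $\mathbb E[b(T')-b(T)]=0$. So (5) remains valid, for any family $G$.

Conversely, suppose that (2) holds for all finitely supported designs. For $g\in G$ write $\tilde g(\mathbf x,t)=B_\phi\,g(\phi(\mathbf x),t)$.

We first obtain (4) on any nonempty finite grid $A\times S\subseteq\mathcal X\times\mathcal T$. Let $K\subseteq\mathbb R^{A\times S}$ consist of the arrays $a(\mathbf x)+b(t)+\tilde g(\mathbf x,t)$, with $a,b$ arbitrary and $g\in G$. It is the sum of a linear subspace and a compact convex set, so it is closed and convex. If the restriction of $l$ lies outside $K$, a separating hyperplane gives an array $d$ with

$$
\langle d,l\rangle>\sup_{k\in K}\langle d,k\rangle.
$$

The supremum is finite and $a,b$ are arbitrary, so all row and column sums of $d$ vanish. As $G=-G$, the supremum equals $\sup_{g\in G}|\langle d,\tilde g\rangle|$.

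Let $u$ be the uniform law on $A\times S$. For small $\delta>0$, the array $p_{\mathbf X,T}=u-\delta d$ is a probability law with uniform marginals. Hence $p_{\mathbf X}\otimes p_T-p_{\mathbf X,T}=\delta d$, and for this design

$$
\epsilon_{CF}-\epsilon_F=\delta\langle d,l\rangle>\delta\sup_{g\in G}|\langle d,\tilde g\rangle|=B_\phi\,\mathrm{IPM}_G(p_{\mathbf R}\otimes p_T,\,p_{\mathbf R,T}).
$$

This contradicts (2), so (4) can be satisfied on every finite grid.

To pass to the whole space, fix $(\mathbf x_0,t_0)$ and put

$$
Dk(\mathbf x,t)=k(\mathbf x,t)-k(\mathbf x,t_0)-k(\mathbf x_0,t)+k(\mathbf x_0,t_0).
$$

The sets $G_{\mathbf x,t}=\{g\in G:D(l-\tilde g)(\mathbf x,t)=0\}$ are closed under pointwise convergence. Any finitely many of them intersect: take a finite grid containing their indices and $(\mathbf x_0,t_0)$, and use that $D$ annihilates $a(\mathbf x)+b(t)$. By compactness, some $g_0$ lies in all of them. Then $k=l-\tilde g_0$ satisfies $Dk=0$ everywhere. This is (4) with $a(\mathbf x)=k(\mathbf x,t_0)$ and $b(t)=k(\mathbf x_0,t)-k(\mathbf x_0,t_0)$. $\square$
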